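# Generalization of Tikhonov-regularized fuzzy controllers with arbitrarily many rules

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study the generalization error of Sugeno controllers whose consequents and knots are tuned by Tikhonov regularization, a problem left open by Burger, Haslinger, Bodenhofer, and Engl. We assume $m$ independent samples with an arbitrary input distribution on a $d$-dimensional cube, a bounded target function, and sub-Gaussian noise. The output is clipped to a known range, which is unnecessary if the regularization parameter $\beta$ lies between $\log m$ and $m$. We prove an error estimate that involves neither the number of rules nor the distance between knots.

For nearly global minimizers with unpenalized knots and an oversized rule base, we determine the worst-case squared error, up to constants, for every $\beta$. On a Hölder ball of order $\gamma$ not exceeding the spline order, the best a-priori choice of $\beta$ gives the exact rate $(\log\log m/m)^{2\gamma/(4\gamma+d)}$, which is far from minimax. The loss arises where the target is close to the prior. If the prior is placed outside the range of the target, the same quadratic penalty selects the rule base. A single choice of $\beta$ then attains the minimax rate on a whole scale of free-knot approximation classes.

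## 1. INTRODUCTION

A Sugeno controller combines rules of the form "if $x$ is $A_j$ then $u=\alpha_j$". If the membership functions of the sets $A_j$ are B-splines or trapezoids, its construction from data is a least squares problem with free knots. Burger, Haslinger, Bodenhofer, and Engl [4] showed that this problem is ill-posed and stabilized it by the penalty
$$\beta\sum_j\alpha_j^2+\beta_2\sum_j(t_j-t_j^*)^2 ,$$
where $\beta_2=0$ is allowed. Their convergence theory keeps the number of rules and the number of samples fixed. In [4, Section 6] they single out the error away from the sampling points as a main open problem, and they suggest a stochastic model for these points. We treat this problem here.

### 1.1. Complexity and generalization

The usual theory controls the generalization error by counting. One bounds the number of cells of a data-dependent partition [5], or one penalizes the number of parameters [1, 6]. Sharp results for splines with a prescribed number of free knots are given in [12], and recent results for optimal regression trees in [15]. The functional of [4] contains no such count.

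For neural networks, Bartlett [2] showed that the size of the weights can replace their number. Weight decay acts as an $\ell^1$ penalty in shallow ReLU networks [9]. In parallel networks of depth $L$ it acts as an $\ell^{2/L}$ penalty, and the exponents obtained in [16] approach the minimax exponent as $L\to\infty$. These results rest on the homogeneity of the activation function. Membership functions form a partition of unity and cannot be rescaled, so a different mechanism is needed.

### 1.2. The role of the prior

We show that the penalty on the consequents controls the generalization error however many rules there are (Theorem 4.1). The price is an additional error term, concentrated where the target $f$ is close to the prior value $\alpha^*$ of the consequents. In [4], $\alpha^*=0$.

This term is sharp for nearly global minimizers if $\beta_2=0$ and the rule base is large. Suppose that $f$ can be approximated with error $O(N^{-r})$ by $O(N)$ rules with bounded consequents, and that $\{|f|\le u\}$ has probability $O(u^\kappa)$. For $\alpha^*=0$, the best a-priori choice of $\beta$ gives a worst-case squared error of exact order
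$$\Big(\frac{\log\log m}{m}\Big)^{\omega},\qquad \frac1\omega=1+\frac1{2r}+\frac2{2+\kappa}\tag{1.1}$$
(Theorem 5.1). With $\alpha^*$ at distance at least one from the range of $f$, the order becomes $(\log m/m)^{2r/(2r+1)}$. This is minimax and requires no knowledge of $r$ (Theorem 5.2). Thus a distant prior is beneficial, whereas the convergence rate in [4, Theorem 4.2] requires the solution to be near the prior.

Section 2 fixes the setting. Section 3 contains estimates that are uniform over all knots; they use chaining and the Vapnik–Chervonenkis inequalities. Sections 4 and 5 contain the main results. The iterated logarithm comes from the square variation of partial sums, studied by Qian [10] and by Lewko and Lewko [7]. The condition involving $\kappa$ is borrowed from the margin condition of classification theory [8].

## 2. OPTIMIZATION OF SUGENO CONTROLLERS

### 2.1. Basic definitions

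Let $\Omega=[0,1)^d$. A *grid* is a product of finite partitions of $[0,1)$ into nonempty intervals $[u,v)$. Its elements are called *cells*.

On the $l$-th axis we take $n=n_l$ right-continuous membership functions of one of the two types used in [4]:

- normalized B-splines of order $k$, with knots $0=t_1=\dots=t_k\le t_{k+1}\le\dots\le t_{n+1}=\dots=t_{n+k}=1$;
- trapezoids with knots $0=t_1\le\dots\le t_{2n}=1$. The $j$-th equals one on $[t_{2j-1},t_{2j})$ and falls affinely to zero across the adjacent knot intervals. In this case we put $k=3$.

Knots may coincide, and a function with empty support is zero. The $n_1\cdots n_d$ tensor products $b_j$ correspond to the rules. The controller is
$$s(x)=\sum_j\alpha_jb_j(x;t).$$
Put $D=k^d$, and let $|\alpha|$ be the Euclidean norm. "Polynomial" always means polynomial of degree less than $k$ in each variable. We use the following standard properties (cf. [11]).

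**(P1)** The $b_j$ are nonnegative, sum to one, and are polynomials on each cell of the knot grid. Each $b_j$ is nonzero on at most $D$ cells, and at most $D$ of them are nonzero on a given cell.

**(P2)** The $n_l$ can be increased without changing $s$ or $|\alpha|$: place the new knots at $0$ and set the new consequents to zero.

**(P3)** Every step function on a grid is a controller. A step function of the first variable with successive values $c_1,\dots,c_L$ needs at most $DL$ rules, with consequents among the $c_i$ and $|\alpha|^2\le D\sum c_i^2$.

For a cell $Q$ put $a_Q=\sup_Q|s|$. By (P1),
$$R(s)^2:=\sum_Qa_Q^2\le D|\alpha|^2.\tag{2.1}$$

### 2.2. Tuning from random data

The data $(x_i,y_i)$, $i=1,\dots,m$, with $m\ge2$, are independent and identically distributed. The distribution $P$ of $x_i$ on $\Omega$ is arbitrary, and
$$y_i=f(x_i)+\xi_i,\qquad |f|\le M,\qquad \mathbb E\big[e^{\lambda\xi_i}\mid x_i\big]\le e^{\sigma^2\lambda^2/2}\quad(\lambda\in\mathbb R),\tag{2.2}$$
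where $M\ge2$ and $\sigma>0$ are fixed. The Tikhonov functional is
$$J(\alpha,t)=\sum_{i=1}^m\big(y_i-s(x_i)\big)^2+\beta\sum_j(\alpha_j-\alpha^*)^2+\beta_2|t-t^*|^2 ,\tag{2.3}$$
with deterministic $\beta,\beta_2\ge0$ and a fixed knot vector $t^*$. Except in Theorem 5.2, we take $\alpha^*=0$.

A *Tikhonov solution* is a measurable function $(\hat\alpha,\hat t)$ of the data with $J(\hat\alpha,\hat t)\le\inf J+1$. The tolerance avoids existence questions at coalescing knots. We write $\hat s$ for the associated controller, $T$ for clipping to $[-M,M]$, and $\|\cdot\|$ for the norm of $L^2(P)$. The generalization error is $\|\hat s-f\|^2$, or $\|T\hat s-f\|^2$ after clipping.

The following example indicates why small values of $f$ cause difficulties.

**Example 2.1.** Let $d=k=1$, $\beta_2=0$, and $f\equiv h$, with uniform inputs and noise variance $\sigma^2$. For fixed knots, the minimum of (2.3) over $\alpha$ is
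$$\sum_i y_i^2-\sum_Q\frac{\big(\sum_{x_i\in Q}y_i\big)^2}{\#\{i:x_i\in Q\}+\beta}.$$
For a single cell and $m\gg\beta$, the subtracted term has expectation about $mh^2$. With one cell per sample its expectation is $m(h^2+\sigma^2)/(1+\beta)$, which is larger if $h^2<\sigma^2/\beta$. Yet the second controller has mean output only $h/(1+\beta)$.

Constants $C,c>0$ may change from line to line. They depend only on $d,k,\sigma,M$, and in Section 5 also on the parameters of the function class. We put
$$\ell=\ell(\beta)=\log\log(\beta+16)\ge1 .$$
For an index set $Z$, let $|g|_Z^2=\sum_{i\in Z}g(x_i)^2$ and $\langle\xi,g\rangle_Z=\sum_{i\in Z}\xi_ig(x_i)$. The subscript $m$ stands for the whole sample, and $P_m$ is the empirical distribution. Points are counted with multiplicity.

A random variable $\zeta\ge0$ is called *exponentially bounded* if $\operatorname{Prob}(\zeta>z)\le e^{-z}$ for all $z\ge0$. We shall often use that $K\log(e+\nu/K)$, taken as zero for $K=0$, increases with $K$, and that
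$$K\log(e+\nu/K)\le(1+u)K+\nu e^{-u}\qquad(K,\nu,u\ge0).\tag{2.4}$$

## 3. ESTIMATES UNIFORM IN THE KNOTS

### 3.1. The influence of the noise

In this subsection we condition on $x_1,\dots,x_m$. The first lemma exploits the product structure of the rule base.

**Lemma 3.1.** *Let $\nu\ge1$ points in $\Omega$, an integer $K\ge1$, and $\eta>0$ be given. There is a list of at most*
$$\exp\big(CK\log(e+\nu/(K\eta))\big)$$
*systems, each consisting of at most $K$ disjoint boxes, with the following property. Any family of at most $K$ cells $Q$ of a grid can be shrunk to boxes $Q^\circ\subset Q$ such that the nonempty $Q^\circ$ form a listed system and each $Q\setminus Q^\circ$ contains at most $(2d+1)\eta$ points.*

**Proof.** Scan each axis from the left. Whenever the number of point coordinates met since the last cut exceeds $\eta$, cut out the current coordinate value as a singleton. This divides the axis into at most $B=2\nu/\eta+1$ blocks. Each block is a singleton or an interval containing at most $\eta$ coordinates.

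Replace each side of $Q$ by the union of the blocks contained in it. This removes at most $2d\eta$ points. If at most $\eta$ points remain, take $Q^\circ=\emptyset$. Otherwise let $Q^\circ$ be the resulting box.

On a given axis, the sides of the cells are equal or disjoint. Their nonempty replacements are therefore determined by two sets of at most $K$ blocks, namely their first blocks and their last blocks. Once these intervals are known on all axes, their products are disjoint. Fewer than $\nu/\eta$ of the products contain more than $\eta$ points, and the system consists of at most $K$ of those.

Altogether we make $2d+1$ choices of at most $K$ objects out of at most $B$. Each can be made in at most $(e(1+B/K))^K$ ways. ∎

**Lemma 3.2.** *For every set $Z$ of $\nu\ge1$ indices there is an exponentially bounded $\zeta$ with the following property. Let*
$$g=\chi f+\sum_Qp_Q1_Q,\qquad \sum_Q\sup_Qp_Q^2\le R^2,$$
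*where $\chi\in\mathbb R$, the $p_Q$ are polynomials, and the sum runs over at most $K$ cells of a grid, $K\ge1$. Then, for every $\rho>0$ with $\rho\ge|g|_Z$,*
$$\langle\xi,g\rangle_Z^2\le C\rho^2\Big[K\log\Big(e+\frac{\nu R^2}{K\rho^2}\Big)+\zeta\Big].\tag{3.1}$$

**Proof.** For integers $K\ge1$ and $q\ge0$, let $\mathcal G_{K,q}$ be the set of such functions with $|g|_Z\le1$ and $R^2=2^qK/\nu$.

Given $0<\varepsilon\le1$, apply Lemma 3.1 with $(2d+1)\eta R^2=\varepsilon^2/4$. Replacing each $Q$ by $Q^\circ$ moves $g$ by at most $\varepsilon/2$ in $|\cdot|_Z$. For a given system, the resulting functions lie in a ball of radius two in a space of dimension at most $KD+1$. Since $\nu/(K\eta)=4(2d+1)2^q/\varepsilon^2$, the covering numbers of $\mathcal G_{K,q}$ satisfy
$$\log\mathcal N(\varepsilon)\le CK\big(1+q+\log(1/\varepsilon)\big).$$

By the tail form of Dudley's inequality [14, Theorem 8.1.6], with probability at least $1-2e^{-z}$,
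$$\sup_{g\in\mathcal G_{K,q}}|\langle\xi,g\rangle_Z|\le C\Big(\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+\sqrt z\Big)\le C\sqrt{K(1+q)+z}.$$
Replace $z$ by $z+K+q+1$. The failure probabilities then sum to less than $e^{-z}$. Hence there is an exponentially bounded $\zeta$ such that the squared supremum is at most $C(K(1+q)+\zeta)$ for all $K$ and $q$. Apply this to $g/\rho$, with the smallest $q\ge0$ such that $2^q\ge\nu R^2/(K\rho^2)$. ∎

We now remove the number of cells from the estimate.

**Lemma 3.3.** *Let $Z,\nu,\zeta$ be as in Lemma 3.2, let $\beta\ge1$, and let $0<\lambda\le\beta$. Let $g=\sum_Qp_Q1_Q$ be a sum over any number of cells of a grid, and put $R^2=\sum_Q\sup_Qp_Q^2$. Then*
$$\langle\xi,g\rangle_Z^2\le C\big(|g|_Z^2+\lambda R^2\big)\big(H/\lambda+\zeta\big)\tag{3.2}$$
*for each of the following choices of $H$:*

(a) *$H=(\ell+u)w+\nu e^{-u}$, where $u\ge0$ and $w$ is the number of points of $Z$ in these cells;*

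(b) *$H=(q+1)\nu+\ell w^{(q)}$, where $q\ge0$ is an integer and $w^{(q)}$ is the number of points of $Z$ in those cells that contain at most $2^{-q}\lambda$ points of $Z$.*

**Proof.** Discard the cells without points. Let group $0$ consist of the cells with more than $\lambda$ points. For $p\ge1$, let group $p$ consist of those whose number of points lies in $(2^{-p}\lambda,2^{1-p}\lambda]$. At most $\Lambda=2+\log_2\beta$ groups are nonempty, and $\log\Lambda\le C\ell$.

Let group $p$ have $K_p$ cells and $v_p$ points, so that $K_p\le2^pv_p/\lambda$. Let $g_p$ and $R_p^2$ be its parts of $g$ and $R^2$, and put $X_p=|g_p|_Z^2+\lambda R_p^2$. Groups with $X_p=0$ can be ignored.

The number $\rho^2=2^{1-p}X_p$ satisfies $\rho^2\ge|g_p|_Z^2$ and $R_p^2/\rho^2\le2^p/\lambda$. Thus (3.1) and monotonicity in $K$ give
$$\langle\xi,g_p\rangle_Z^2\le CX_p\Big[\frac{v_p}{\lambda}\log\Big(e+\frac\nu{v_p}\Big)+2^{-p}\zeta\Big].$$
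By the Cauchy–Schwarz inequality, (3.2) holds with $H=\sum_pv_p\log(e+\nu/v_p)$.

For (a), apply (2.4) to each term with $u+\log\Lambda$ in place of $u$. For (b), bound each term with $p\le q$ by $\nu\log(e+1)$, and treat the remaining terms as in (a) with $u=0$. ∎

Our error bounds use a threshold $\tau>0$ satisfying
$$C_0\,\ell/\beta\le\tau^2\le1\tag{3.3}$$
and the function
$$\psi(v)=\tau^2\big(1_{\{|v|\le\tau\}}+e^{-c_0\beta\tau|v|}\big).\tag{3.4}$$
The constants $C_0\ge2$ and $0<c_0\le1/(2M)$ are fixed in the next proof.

**Proposition 3.1 [Noise estimate].** *Assume (3.3). For every index set $Z$ there is a random variable $Y\ge0$ with $\mathbb EY\le C\log\beta$ such that all controllers, with any number of rules, satisfy*
$$2\langle\xi,s-f\rangle_Z\le\tfrac14\big(|s-f|_Z^2+\beta|\alpha|^2\big)+C\sum_{i\in Z}\psi(f(x_i))+Y.\tag{3.5}$$

**Proof.** Split $Z$ into the sets
$$Z_0=\{i\in Z:|f(x_i)|\le\tau\},\qquad Z_j=\{i\in Z:2^{j-1}\tau<|f(x_i)|\le2^j\tau\}\quad(j\ge1).$$
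Since $\tau^2\ge1/\beta$, at most $C\log\beta$ of them are nonempty, and we consider only these. Let $\nu_j=\#Z_j$, and let $\zeta_j$ be the variable of Lemma 3.2 for $Z_j$.

For a constant $\delta\in(0,1/2)$ to be chosen, put
$$C_0=\delta^{-2},\qquad \tau_j=2^{j-2}\tau,\qquad u_j=\delta^22^j\beta\tau^2\ge2^j\ell .$$
Write $s=s_j'+s_j''$, where $s_j'$ is the restriction of $s$ to the $K_j$ cells with $a_Q>\tau_j$. With $R=R(s)$ we have $K_j\le R^2/\tau_j^2$.

Let $w_j$ be the number of points of $Z_j$ in the other cells. For $j\ge1$ we have $|s-f|\ge\tau_j$ at these points. Put $E_j=|s-f|_{Z_j}^2$ for $j\ge1$, and $E_0=|s-f|_{Z_0}^2+\tau^2\nu_0$. Then, for all $j$,
$$|s_j''|_{Z_j}^2\le\tau_j^2w_j\le E_j,\qquad |s_j'-f|_{Z_j}^2\le4E_j .$$
We claim that both $2|\langle\xi,s_j'-f\rangle_{Z_j}|$ and $2|\langle\xi,s_j''\rangle_{Z_j}|$ are at most
$$C\delta\big(E_j+2^{-j}\beta R^2\big)+\frac C\delta\big(\nu_j4^j\tau^2e^{-u_j}+1+\zeta_j\big),\tag{3.6}$$
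with $C$ independent of $\delta$.

For the first term, suppose that $K_j\ge1$ and use (3.1) with $\rho^2=4E_j+K_j$. Since $R^2/(K_j\tau_j^2)\ge1$, inequality (2.4) gives
$$\begin{aligned}K_j\le K_j\log\Big(e+\frac{\nu_jR^2}{K_j^2}\Big)&\le K_j\log\Big(e+\frac{\nu_j\tau_j^2}{K_j}\Big)+\frac{R^2}{\tau_j^2}\\&\le(2+u_j)\frac{R^2}{\tau_j^2}+\nu_j\tau_j^2e^{-u_j}\\&\le48\,\delta^22^{-j}\beta R^2+\nu_j\tau_j^2e^{-u_j}.\end{aligned}$$
Now (3.6) follows from $2\sqrt{ab}\le\delta a+b/\delta$. If $K_j=0$, use (3.1) with $K=1$, $R=0$, and $\rho^2=4E_j+1$.

For the second term, use Lemma 3.3(a) with $\lambda=2^{-j}\beta$ and $u=u_j$. Here
$$\frac H\lambda\le\frac{2^{j+1}u_jw_j+2^j\nu_je^{-u_j}}{\beta}\le32\,\delta^2E_j+\nu_j4^j\tau^2e^{-u_j},$$
and (3.6) follows in the same way.

Sum (3.6) over $j$, use (2.1), and fix $\delta$ so small that the factor $1/4$ in (3.5) results. Finally, for $i\in Z_j$,
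$$4^je^{-u_j}\le Ce^{-u_j/2}\le C\exp\big(-\delta^2\beta\tau|f(x_i)|/2\big).$$
The assertion follows with $c_0=\min\{\delta^2/2,1/(2M)\}$ and $Y=C\sum_j(1+\zeta_j)$. ∎

### 3.2. The influence of the sampling points

We use the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1] in the following form. Suppose that a class of sets has at most $S$ traces on any $2m$ points. Then, with probability at least $1-8e^{-z}$, every set $E$ of the class satisfies
$$mP(E)\le2mP_m(E)+4(\log S+z),\tag{3.7}$$
and also the inequality with $P$ and $P_m$ interchanged.

**Lemma 3.4.** *There is an exponentially bounded function $\zeta'$ of $x_1,\dots,x_m$ such that, for all controllers $s$ and all $u>0$,*
$$mP(|s-f|>u)\le2mP_m(|s-f|>u/3)+C\big[K\log(e+m/K)+\zeta'\big],\tag{3.8}$$
*where $K=1+\#\{Q:a_Q>u/3\}$. The same holds with $P$ and $P_m$ interchanged. Moreover, for $\beta\ge1$,*
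$$m\|Ts-f\|^2\le18|s-f|_m^2+C\big(\beta|\alpha|^2+me^{-\beta}+\log m+\zeta'\big),\tag{3.9}$$
$$m\|s-f\|^2\le18|s-f|_m^2+C(1+|\alpha|^2)(\log m+\zeta').\tag{3.10}$$

**Proof.** Fix $K\ge1$. Consider the sets $\{|g-f|>v\}$, where $v>0$ and $g$ is polynomial on each of at most $K$ cells of a grid and zero elsewhere. We count their traces on $2m$ points.

By Lemma 3.1 with $\eta=1/(2d+2)$, the family of cells has at most $\exp(CK\log(e+m/K))$ traces. Outside the cells there are then at most $2m+1$ possibilities. In a cell with $N$ points, the set is the union of $\{p-v-f>0\}$ and $\{-p-v+f>0\}$ for a polynomial $p$. Each of these ranges over a class of VC dimension at most $D$, so there are at most $(N+1)^{2D}$ possibilities. By concavity of the logarithm, the product over the cells is at most $(1+2m/K)^{2DK}$. Thus
$$\log S\le CK\log(e+m/K).$$

Apply (3.7) with $z+K+2$ in place of $z$, and take the union over $K$. This defines $\zeta'$. If $g$ is the restriction of $s$ to the cells with $a_Q>u/3$, then
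$$\{|s-f|>u\}\subset\{|g-f|>2u/3\}\subset\{|s-f|>u/3\}.$$
This proves (3.8) and its counterpart.

Now integrate (3.8) against $2u\,du$, noting that
$$\int_0^\infty2u\,\#\{Q:a_Q>u/3\}\,du=9R(s)^2\le9D|\alpha|^2 .$$
Since $|Ts-f|\le\min\{|s-f|,2M\}$, for (3.9) it suffices to integrate up to $2M$. Here we use that, by (2.4),
$$K\log(e+m/K)\le\log(e+m)+(1+\beta)(K-1)+me^{-\beta}.$$
For (3.10), integrate up to $M+|\alpha|$ and bound the logarithm by $\log(e+m)$. ∎

## 4. TIKHONOV REGULARIZATION

The constant in the following estimate does not depend on $P$, on $n_1,\dots,n_d$, or on the knots.

**Theorem 4.1 [Generalization error].** *Assume (2.2), (3.3), and $\beta\le m$. Let $(\alpha^\circ,t^\circ)$ be deterministic parameters with controller $s^\circ$. Let $(\hat\alpha,\hat t)$ be any measurable function of the data with $J(\hat\alpha,\hat t)\le J(\alpha^\circ,t^\circ)+1$. Then*
$$\begin{aligned}\mathbb E\Big[\|T\hat s-f\|^2+\frac\beta m|\hat\alpha|^2\Big]\le C\Big[&\|s^\circ-f\|^2+\frac{\beta|\alpha^\circ|^2+\beta_2|t^\circ-t^*|^2}{m}\\&+\int\psi(f)\,dP+\frac{\log m}m\Big].\end{aligned}\tag{4.1}$$
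*If also $\beta\ge\log m$, the estimate holds without $T$.*

**Proof.** Put $\Pi=\beta|\alpha^\circ|^2+\beta_2|t^\circ-t^*|^2$. Expanding the squares in the assumed inequality gives
$$|\hat s-f|_m^2+\beta|\hat\alpha|^2\le|s^\circ-f|_m^2+\Pi+1+2\langle\xi,\hat s-f\rangle_m-2\langle\xi,s^\circ-f\rangle_m .$$
The last term has conditional mean zero. Proposition 3.1 therefore yields
$$\mathbb E\big[|\hat s-f|_m^2+\beta|\hat\alpha|^2\,\big|\,x_1,\dots,x_m\big]\le CW,$$
where
$$W=|s^\circ-f|_m^2+\Pi+\sum_i\psi(f(x_i))+\log m .$$
The bracket on the right of (4.1) equals $\mathbb EW/m$. Since $\tau^2\ge1/\beta$ and $c_0\tau M\le1/2$, we have $e^{-\beta}\le2\psi(v)$ for $|v|\le M$. Thus (3.9) proves (4.1).

If $\beta\ge\log m$, use (3.10) instead, together with $\zeta'\le\log m+(\zeta'-\log m)_+$. The only new term is at most $C\,\mathbb E[W(\zeta'-\log m)_+]$. Since $|s^\circ|\le|\alpha^\circ|$, we have $W\le Cm(1+\Pi)$. Also $\mathbb E(\zeta'-\log m)_+\le1/m$. The new term is therefore at most $C(1+\Pi)\le C\,\mathbb EW$. ∎

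For the smallest admissible $\tau$, the integral in (4.1) is at most $2C_0\ell/\beta$. This gives convergence without any restriction on the growth of the rule base.

**Corollary 4.1 [Convergence].** *Fix a distribution satisfying (2.2). Let $m\to\infty$, with*
$$\beta\to\infty,\qquad \beta/m\to0,\qquad \beta_2(n_1+\dots+n_d)/m\to0 .$$
*If the $n_l$ are fixed, Tikhonov solutions satisfy $\limsup\mathbb E\|T\hat s-f\|^2\le C\inf_s\|s-f\|^2$, the infimum being over the controllers of that size. If all $n_l\to\infty$, at any speed, then $\mathbb E\|T\hat s-f\|^2\to0$.*

**Proof.** Fix $s^\circ$, enlarge its rule base by (P2) if necessary, and take $\tau^2=C_0\ell/\beta$. All terms on the right of (4.1) except the first tend to zero. For the second assertion, use (P3) and the density in $L^2(P)$ of step functions on grids. ∎

**Remark 4.1.** Theorem 4.1 does not require global optimization. Suppose that a descent method starts from deterministic knots $t^\circ$ and the consequents that are optimal for them. Then every iterate satisfies (4.1) for every $\alpha^\circ$.

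## 5. EXACT RATES OF CONVERGENCE

Throughout this section,
$$\beta_2=0,\qquad n_l\ge D(m+1)\quad(l=1,\dots,d).\tag{5.1}$$
The penalty on the consequents is thus the only protection against overfitting.

Fix $A\ge2$, $r>0$, and $\kappa\ge0$, and put $\theta=2r/(2r+1)$. We consider three classes of distributions satisfying (2.2).

- $\mathcal A(r)$ consists of those for which, for every integer $N\ge1$, some controller with at most $DN$ rules and consequents bounded by $A$ satisfies $\|s-f\|\le AN^{-r}$.
- $\mathcal A(r,\kappa)$ is the subclass with $P(|f|\le u)\le Au^\kappa$ for all $u>0$. In particular, $\mathcal A(r,0)=\mathcal A(r)$.
- $\mathcal H(\gamma)$ consists of those for which the Hölder norm of $f$ of order $\gamma$ is at most $M$. The norm is the maximum of the usual supremum norms and seminorms. We require $0<\gamma\le k$ for B-splines and $0<\gamma\le2$ for trapezoids.

Quasi-interpolation on uniform knots [11, Chapter 12] gives $\mathcal H(\gamma)\subset\mathcal A(\gamma/d)$ for a suitable $A$. The classes $\mathcal A(r)$ also contain discontinuous and spatially inhomogeneous functions, for which free knots are essential.

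### 5.1. The zero prior

**Theorem 5.1 [Exact worst-case error].** *Assume (5.1) and $\alpha^*=0$. Let $\mathcal C=\mathcal A(r,\kappa)$, or let $\mathcal C=\mathcal H(\gamma)$ with $r=\gamma/d$ and $\kappa=0$. For all sufficiently large $m$, all $\beta\ge0$, and every Tikhonov solution,*
$$\sup_{\mathcal C}\mathbb E\|T\hat s-f\|^2\asymp\Big(\frac{\ell(\beta)}{1+\beta}\Big)^{1+\kappa/2}+\min\Big\{1,\frac\beta m\Big\}^{\theta}.\tag{5.2}$$
*For $\log m\le\beta\le m$ this also holds without $T$. The infimum over $\beta$ has the order (1.1), which for $\mathcal H(\gamma)$ is $(\log\log m/m)^{2\gamma/(4\gamma+d)}$.*

For comparison, the minimax rate on Hölder balls is $m^{-2\gamma/(2\gamma+d)}$ [5].

**Proof.** *Step 1: the upper bound.* For bounded $\beta$ and for $\beta>m$, use $|T\hat s-f|\le2M$. Otherwise apply Theorem 4.1 with $\tau^2=C_0\ell/\beta$. Take for $s^\circ$ the approximant belonging to $N=\lceil(m/\beta)^{1/(2r+1)}\rceil$, enlarged by (P2). The first, second, and fourth terms in (4.1) are then $O((\beta/m)^\theta)$. Moreover,
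$$\int e^{-c_0\beta\tau|f|}\,dP=\int_0^\infty e^{-z}P\Big(|f|\le\frac z{c_0\beta\tau}\Big)dz\le C(\beta\tau)^{-\kappa}\le C\tau^\kappa .$$
Hence $\int\psi(f)\,dP\le C\tau^{2+\kappa}$, as required.

For the lower bound we use $N(0,\sigma^2)$ noise, independent of the inputs. Since $|\hat s-f|\ge|T\hat s-f|$, it suffices to treat $T\hat s$. Write $J_0=J-\sum\xi_i^2$, so that
$$J_0=|s-f|_m^2-2\langle\xi,s-f\rangle_m+\beta|\alpha|^2 .$$

*Step 2: $\beta\le\bar\beta$, for an arbitrary constant $\bar\beta$.* Let $f\equiv1$, and let $P$ be uniform on the points $z_a=(a/m,0,\dots,0)$, $0\le a<m$. Let $N_a$ be the number of samples at $z_a$, and $S_a$ the sum of their noise variables.

Call $a$ good if $2S_a-N_a\ge5D\bar\beta+1$. Since $\operatorname{Prob}(N_a=1)\ge1/e$, the number $V$ of good indices satisfies $\mathbb EV\ge cm$, with $c$ depending on $\bar\beta$.

Consider the step function of the first variable that equals $2$ on $[a/m,(a+1)/m)$ for good $a$, and $1$ elsewhere. By (P3) it has $|\alpha|^2\le D(5V+1)$. Hence $\inf J_0\le-V+D\bar\beta$.

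Put $e_a=\hat s(z_a)-1$. Distinguishing the cases $|e_a|\le1$ and $|e_a|>1$, we find
$$2S_ae_a-N_ae_a^2\le(2|S_a|+S_a^2)\,|T\hat s(z_a)-1| .$$
The sum of the left-hand sides is at least $V-D\bar\beta-1$. Since $\mathbb ES_a^4\le C$, the Cauchy–Schwarz inequality gives
$$cm-D\bar\beta-1\le Cm\big(\mathbb E\|T\hat s-f\|^2\big)^{1/2}.$$
For large $m$ the error is therefore bounded below by a positive constant.

*Step 3: the first term of (5.2), for $\beta>\bar\beta$.* Put
$$h^2=\varepsilon\ell/\beta,\qquad v=h^\kappa,\qquad G=mv\ell/\beta,$$
and assume in this step that
$$G\ge C_1(\beta+\log m).\tag{5.3}$$
We shall choose a small $\varepsilon\in(0,1)$, then an integer $q$, and then large $\bar\beta$ and $C_1$. Note that (5.3) implies $mv\ge C_1\beta$.

Let $P$ be uniform on $\Omega$. Let $f=h$ on the slab $[0,v)\times[0,1)^{d-1}$ and $f=1$ elsewhere. This distribution belongs to $\mathcal C$; for $\kappa=0$ the function $f$ is constant. Let $Z$ index the $\nu$ samples in the slab, ordered by their first coordinates. For $I\subset Z$ put $S_I=\sum_{i\in I}\xi_i$.

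We use the following result of Lewko and Lewko [7, Theorem 2]. For $N$ independent, identically distributed, centered variables of variance $\sigma^2$, the maximum of $\sum_IS_I^2$ over all partitions into consecutive intervals, divided by $2\sigma^2N\log\log N$, tends to one in probability.

Cut $Z$ into blocks of length $N=\lfloor\beta\rfloor$ and a shorter remainder. For large $\bar\beta$, each full block has a partition with $\sum S_I^2\ge\sigma^2N\log\log N$ with probability at least $0.99$. By Markov's inequality, at least half of the full blocks have one with probability at least $0.98$. Together with the inequalities of Chebyshev and Markov, this shows that the following hold simultaneously with probability at least $1/2$:

- $mv/2\le\nu\le2mv$ and $h|S_Z|\le C\sqrt G$;
- $Z$ has a partition into intervals $I$ of at most $\beta$ points with $\sum S_I^2\ge c\nu\ell$;
- $\zeta,\zeta'\le C$ and $Y\le C\log\beta$. Here $\zeta$ belongs to $Z$ in Lemma 3.2, $\zeta'$ is from Lemma 3.4, and $Y$ belongs to the complement of $Z$ and $\tau=1/2$ in Proposition 3.1.

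We work on this event. Divide the slab into strips corresponding to the intervals $I$. Take the step function with value $S_I/((2+D)\beta)$ on the strip of $I$ and value $1$ outside the slab. It is admissible by (5.1). Using (P3) and $\#I\le\beta$, we obtain
$$\inf J_0+1\le2\nu h^2+2h|S_Z|+D\beta+1-\frac{\sum S_I^2}{(2+D)\beta}\le-2c_1G .$$
The last inequality holds, with $c_1>0$ independent of $\varepsilon$, once $\varepsilon$ is small and $C_1$ is large, because $\nu h^2\le2\varepsilon G$. We also require $\varepsilon\le c_1$. With $X=|\hat s-f|_m^2+\beta|\hat\alpha|^2$ it follows that
$$X+2c_1G\le2\langle\xi,\hat s-f\rangle_m .$$

By Proposition 3.1, the samples outside the slab contribute at most
$$X/4+Cme^{-c_0\beta/2}+C\log\beta$$
to the right-hand side. In the slab we have $|\hat s|_Z^2+\beta R(\hat s)^2\le C(X+\varepsilon G)$. Lemma 3.3(b) with $g=\hat s$ and $\lambda=\beta$ therefore bounds the contribution of $Z$ by
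$$\frac{X+\varepsilon G}4+\frac C\beta\big((q+1)\nu+\ell w^{(q)}\big)+C+2h|S_Z| .$$
Since $G/m=\varepsilon^{\kappa/2}(\ell/\beta)^{1+\kappa/2}$, the terms $me^{-c_0\beta/2}$, $\log\beta$, and $\sqrt G$ are arbitrarily small multiples of $G$ for large $\bar\beta$ and $C_1$. Consequently, for all $q\ge0$,
$$\frac X2+c_1G\le\frac C\beta\big((q+1)\nu+\ell w^{(q)}\big).\tag{5.4}$$

Taking $q=0$ gives $\beta|\hat\alpha|^2\le CG$. By (2.1),
$$K:=1+\#\{Q:a_Q>h/9\}\le\frac{Cmv}{\varepsilon\beta}.$$
For any fixed $q$ and sufficiently large $\bar\beta$, (5.4) also gives $w^{(q)}\ge c_2mv$, where $c_2>0$ does not depend on $q$. Fix $q$ so large that the bound on $K$ implies $2^{-q}\beta K\le c_2mv/2$.

Of the points counted by $w^{(q)}$, at most $2^{-q}\beta K$ lie in cells with $a_Q>h/9$. Hence at least $c_2mv/2$ samples in the slab satisfy $|\hat s|\le h/9$, and so $|\hat s-f|>h/3$. Apply (3.8) with $u=h/3$ and with $P$ and $P_m$ interchanged:
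$$\frac{c_2mv}2\le2mP(|\hat s-f|>h/9)+\frac{Cmv}{\varepsilon\beta}\log\Big(e+\frac\beta v\Big).$$
Since $v\ge(\varepsilon/\beta)^{\kappa/2}$, the last term is at most $c_2mv/4$ for large $\bar\beta$. Thus $P(|\hat s-f|>h/9)\ge c_2v/8$. As $|T\hat s-f|\ge\min\{|\hat s-f|,1\}$, we conclude that
$$\mathbb E\|T\hat s-f\|^2\ge cvh^2\ge c(\ell/\beta)^{1+\kappa/2}.$$

*Step 4: the second term of (5.2), for $\beta\ge C_2\log m$ with $C_2$ large.* For $\mathcal H(\gamma)$ let $\varphi(z)=\sin\pi z$ and $d'=d$. For $\mathcal A(r,\kappa)$ let $\varphi(z)=(-1)^{\lfloor z\rfloor}$ and $d'=1$. For an integer $L\ge1$ put
$$N=L^{d'},\qquad \rho=c_3N^{-r},\qquad f(x)=\frac32+\rho\sum_{l=1}^{d'}\varphi(Lx^{(l)}),$$
and let $P$ be uniform. For small $c_3$ we have $1\le f\le2$, and the distribution belongs to $\mathcal C$. Indeed, in the second case the constant $3/2$ has error $\rho$, and $DL$ rules represent $f$ exactly.

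If $\beta\le m$, Theorem 4.1 with $s^\circ\equiv3/2$ and $\tau=1/2$ gives
$$\mathbb E|\hat\alpha|^2\le C(1+m\rho^2/\beta).$$
For $\beta>m$ the same bound follows by comparison with $\alpha=0$. Choose
$$L=\big\lceil C_3\max\{1,m/\beta\}^{1/(d'(2r+1))}\big\rceil,\qquad C_3\ge1 .$$
By (2.1), the expected number of cells with $a_Q>1/2$ is at most $CN/C_3$.

Call a cell exceptional if $a_Q>1/2$ and its first $d'$ sides are all shorter than $8k/L$. Such a cell has volume at most $(8k)^{d'}/N$. For large $C_3$, the expected total volume of the exceptional cells is at most $1/2$.

On a cell with $a_Q\le1/2$ we have $|T\hat s-f|\ge1/2\ge\rho$. Every other nonexceptional cell has a side of length $\lambda\ge8k/L$ in some direction $l\le d'$. On a segment crossing the cell in that direction, $f=b+\rho\varphi(Lx^{(l)})$ with a constant $b\in(1,2)$. The function $T\hat s-b$ has the sign of $\hat s-b$, so it changes sign at most $k-1$ times there.

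The segment therefore contains at least $\lambda L/2-k-1\ge\lambda L/4$ disjoint full periods of $\varphi(L\,\cdot)$ without a sign change of $T\hat s-b$. On at least a third of each such period, $|T\hat s-f|\ge\rho/2$. This inequality thus holds on at least a sixth of every nonexceptional cell, and
$$\mathbb E\|T\hat s-f\|^2\ge\rho^2/48\ge c\min\{1,\beta/m\}^\theta .$$

*Step 5: conclusion.* Let $m$ be large. If $\beta<C_2\log m$, the first term of (5.2) dominates, and either Step 2 applies or (5.3) holds. If $\beta\ge C_2\log m$, Step 4 gives the second term. Step 3 then gives the first term unless (5.3) fails. In that case the first term is at most $C\min\{1,\beta/m\}$ and is dominated by the second. This proves (5.2).

The two terms balance at $\beta^{1+\kappa/2+\theta}\asymp(\log\log m)^{1+\kappa/2}m^\theta$, which gives (1.1). ∎

### 5.2. A prior outside the range

If $\alpha^*$ is far from all values of $f$, every rule that helps to approximate $f$ incurs a penalty of order $\beta$. By (P2), unused rules cost nothing. The quadratic penalty then has the effect of a penalty on the number of rules.

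**Theorem 5.2 [Selection of the rule base].** *Assume (2.2) and (5.1). Let $\alpha^*=-(M+1)$ and $\beta=C_*\log m$, where $C_*$ is a sufficiently large constant depending only on $d,k,\sigma,M$. For large $m$, every Tikhonov solution has the following properties.*

(a) *If $s^\circ$ is a controller with $N^\circ\le Dm$ rules and consequents bounded by $A$, then*
$$\mathbb E\|\hat s-f\|^2\le C\Big(\|s^\circ-f\|^2+\frac{N^\circ\log m}m\Big).$$

(b) *For every $r>0$ and $\kappa\ge0$,*
$$\sup_{\mathcal A(r,\kappa)}\mathbb E\|\hat s-f\|^2\asymp\inf_{\tilde f}\sup_{\mathcal A(r,\kappa)}\mathbb E\|\tilde f-f\|^2\asymp\Big(\frac{\log m}m\Big)^{2r/(2r+1)},$$
*where the infimum is over all estimators.*

(c) *On $\mathcal A(r)$, all but $\hat N$ consequents can be reset to the default value $\alpha^*$, where*
$$\mathbb E\hat N\le C(m/\log m)^{1/(2r+1)},$$
*without increasing $|\hat s-f|$ anywhere by more than a factor of three.*

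**Proof.** By the partition of unity, we may subtract $\alpha^*$ from the data and from all consequents. The prior becomes zero, and the target takes values in $[1,2M+1]$. Apply Theorem 4.1 with $2M+1$ in place of $M$ and $\tau=1/2$. For large $C_*$ we have $\psi(f-\alpha^*)\le1/m$, and no clipping is needed. After the shift, enlarge the rule base of $s^\circ$ by (P2). We obtain
$$\mathbb E\Big[\|\hat s-f\|^2+\frac\beta m\sum_j(\hat\alpha_j-\alpha^*)^2\Big]\le C\Big(\|s^\circ-f\|^2+\frac{N^\circ\log m}m\Big).\tag{5.5}$$
This proves (a). The approximant belonging to $N=\lceil(m/\log m)^{1/(2r+1)}\rceil$ gives the upper bound in (b).

For the lower bound we use a standard packing argument, with uniform $P$ and $N(0,\sigma^2)$ noise. For a small constant $c_4\le1$ put
$$L=\Big\lfloor\frac12\Big(\frac m{\log m}\Big)^{1/(2r+1)}\Big\rfloor,\qquad B=\Big\lceil\frac m{c_4L\log m}\Big\rceil .$$
Divide the first axis into $L$ groups of $B$ equal intervals. Choose one interval in each group, and let $f=2$ on the chosen strips and $f=1$ elsewhere.

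Each such $f$ has at most $2L+1$ steps, and $\|f-1\|^2=1/B\le(2L)^{-2r}$. The corresponding distributions therefore belong to $\mathcal A(r,\kappa)$.

A greedy selection gives at least $B^L/(2^LB^{L/2})\ge B^{L/4}$ of these functions, any two of which differ in more than $L/2$ groups. Their squared distances lie between $1/B$ and $2/B$. The Kullback–Leibler divergences of the sample distributions are thus at most
$$\frac m{B\sigma^2}\le\frac{c_4L\log m}{\sigma^2}\le\frac{L\log B}{16}$$
for small $c_4$, since $B\ge(m/\log m)^\theta$. By Fano's inequality [13, Chapter 2], every test between these distributions errs with probability at least $1/2$ for one of them. Every estimator therefore has worst-case error at least $1/(8B)\ge c(\log m/m)^\theta$.

For (c), call a rule significant if $|\hat\alpha_j-\alpha^*|>1/2$. Mark the cells on which a significant rule is nonzero. Keep the rules that are nonzero on a marked cell, and reset the other consequents. By (P1),
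$$\hat N\le4D^2\sum_j(\hat\alpha_j-\alpha^*)^2 ,$$
so (5.5) gives the bound on $\mathbb E\hat N$. On the marked cells nothing changes. On the other cells, the old and the new controller both lie within $1/2$ of $\alpha^*$, while $f-\alpha^*\ge1$. The error there grows by a factor of at most three. ∎

## 6. EXTENSIONS AND OPEN PROBLEMS

Under (2.2), the Tikhonov functional of [4] generalizes without a bound on the number of rules and without a separation constraint on the knots. Under (5.1), the zero prior loses a power of $m$. Shifting the prior removes this loss and requires only bounds on the target and on the noise level.

Theorem 4.1 allows any knot penalty, but the exact rates are proved for $\beta_2=0$ and a-priori choices of $\beta$. Lower bounds for a substantial knot penalty, or for a-posteriori parameter choice, remain open. The rates also concern nearly global minimizers. Remark 4.1 gives a guarantee for descent methods relative to their initial knots, and it would be useful to know when such methods attain the rates of Theorem 5.2.

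Finally, Theorem 5.2(c) bounds the number of rules that are needed, which is one aspect of interpretability. It does not establish the separation of the knots observed in the experiments of [4].

## REFERENCES

1. A. Barron, L. Birgé, and P. Massart, Risk bounds for model selection via penalization. *Probab. Theory Related Fields* (1999) **113**, 301–413.
2. P. L. Bartlett, The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inform. Theory* (1998) **44**, 525–536.
3. S. Boucheron, O. Bousquet, and G. Lugosi, Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* (2005) **9**, 323–375.
4. M. Burger, J. Haslinger, U. Bodenhofer, and H. W. Engl, Regularized data-driven construction of fuzzy controllers. *J. Inverse Ill-Posed Probl.* (2002) **10**, 319–344.
5. L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York, 2002.
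6. M. Kohler, Nonparametric estimation of piecewise smooth regression functions. *Statist. Probab. Lett.* (1999) **43**, 49–55.
7. A. Lewko and M. Lewko, An exact asymptotic for the square variation of partial sum processes. arXiv:1106.0783, 2011.
8. E. Mammen and A. B. Tsybakov, Smooth discrimination analysis. *Ann. Statist.* (1999) **27**, 1808–1829.
9. R. Parhi and R. D. Nowak, Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* (2023) **69**, 1125–1140.
10. J. Qian, The $p$-variation of partial sum processes and the empirical process. *Ann. Probab.* (1998) **26**, 1370–1383.
11. L. L. Schumaker, *Spline Functions: Basic Theory*. Wiley, New York, 1981.
12. Y. Shen, Q. Han, and F. Han, On a phase transition in general order spline regression. arXiv:2004.10922, 2020.
13. A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, New York, 2009.
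14. R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, Cambridge, 2018.
15. Z. Xu, S. Ghosh, and Y. S. Tan, On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.
16. K. Zhang and Y.-X. Wang, Deep learning meets nonparametric regression: are weight decayed DNNs locally adaptive? *ICLR*, 2023; arXiv:2204.09664.
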